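# A Leverage Threshold for Globally Optimal Kernel Fitting of Parametric Image Models under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kernel Maximum Likelihood (KML) estimator fits a linear image model by maximizing a kernel density estimate of the residuals at zero. This objective is not concave, and the parametric mean shift algorithm that maximizes it is a local method. Suppose the model has $p$ parameters and maximal leverage $h$. Suppose the noise is independent across pixels and symmetric, and that its smoothed density peaks at zero by a fixed margin. It may otherwise be unknown, pixel dependent and mostly outliers. For smooth kernels with a convex profile we prove that, with probability at least $1-Cpe^{-c/h}$, the uncentered KML objective has a unique maximizer over all of $\mathbb R^p$, and mean shift started from a convex fit converges to it geometrically. Nothing else is assumed about the basis functions, so $h\le c'/\log p$ suffices. This order is sharp. For one such kernel and noise law, no randomized polynomial-time algorithm locates a global maximizer on all designs with $h\le 7/\log p$, unless NP = RP. The main tool is a real-valued analogue of Karger's cut-counting bound. For the Gaussian kernel, differencing pairs of pixels extends the positive result, up to the intercept, to i.i.d. noise with an arbitrary law.

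## 1 Introduction

A surface fitted to a range image must survive noise of unknown form, as well as measurements that belong to other surfaces. Singh, Arora and Ahuja [1] proposed the KML estimator for this purpose, together with a reweighted least squares algorithm, parametric mean shift. Their estimator is a global maximizer, while their analysis of the algorithm is local, and they suggest restarts to close the gap. A detailed surface model has thousands of coupled parameters, and its likelihood can have exponentially many peaks, so restarts offer no guarantee. We ask when the global maximum can be computed and when it is the right answer.

The same criterion is studied in statistics as modal regression [2,3]. Leverage conditions for M-estimators with many parameters go back to Huber [4], Yohai and Maronna [5] and Mammen [6]; see [7,8] for later work on convex losses. For redescending losses, Mei, Bai and Montanari [9] prove uniqueness of the optimum within a fixed ball for sub-Gaussian random regressors. Loh [10] analyzes local descent from a convex initial fit, an idea we also use. Smucler [11] treats global optima for fixed designs in which every model image is spread over a constant fraction of the sample. Such design conditions exclude fine splines and meshes, whose basis functions occupy few pixels. Robust fitting is NP-hard for worst-case data [12,13], but that does not settle the case of random noise.

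This paper makes three contributions.

(A) We bound the number of essentially different regions on which one model image can depart from another, in terms of leverage, dimension and the size of the departure (Theorem 5). This is an analogue of the counting bounds for graph cuts [14] and codewords [15]. The related sparsification results for the truncated quadratic loss [13,16] restrict the range of the parameters. Our bound has no such restriction.

(B) For smooth convex-profile kernels and independent symmetric noise with a dominant mode, we show that mean shift finds the global maximum in logarithmically many steps on every design with $h\le c/\log p$. The maximizer has errors of the least squares order (Theorems 9 and 10).

(C) For the biweight kernel and a three-point noise law, we show that locating the maximum is NP-hard, under randomized reductions, at $h\le 7/\log p$ (Theorem 11). Reliable recovery of the image also becomes impossible at this order of leverage (Theorem 12).

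Section 2 defines the problem. Section 3 proves the positive results and Section 4 the lower bounds. Section 5 treats surface models, multiple structures and asymmetric noise.

## 2 Linear Regression

We observe
$$Y_i=\mathbf g_i^T\Theta^*+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $\mathbf g_i\in\mathbb R^p\setminus\{0\}$ lists the values of $p$ known basis functions at pixel $i$.

**Definition 1 (Leverage)** *Assume that $G=\sum_i\mathbf g_i\mathbf g_i^T$ is invertible. The leverage of pixel $i$ is $h_i=\mathbf g_i^TG^{-1}\mathbf g_i$, and $h=\max_i h_i$.*

We work in the coordinates $x_i=G^{-1/2}\mathbf g_i$ and $\theta=G^{1/2}(\Theta-\Theta^*)$. The matrix $X$ with rows $x_i^T$ has orthonormal columns. Its range $V$ is the space of model images, and $P=XX^T$ is the projection onto $V$. Distances between parameters are measured in $\theta$, so they are Euclidean distances between images. We have
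$$h_i=|x_i|^2=\max_{0\ne v\in V}v_i^2/|v|^2,\qquad \sum_ih_i=p.$$
Put $Q(v)=\sum_i\min(v_i^2,1)$ and $V_D=\{v\in V:Q(v)\le D\}$.

**Definition 2 (Admissible Kernel)** *A function is regular if it is bounded and has a bounded Lipschitz derivative. A kernel $K:\mathbb R\to[0,1]$ is admissible if it is a convex nonincreasing function of $y^2$, tends to zero at infinity, and $\psi=-K'$ and $w(y)=\psi(y)/y$ are regular.*

Then $w\ge0$ is nonincreasing in $|y|$, so $\psi'\le w$. The Gaussian $e^{-y^2/2}$ and the biweight $(1-y^2)_+^3$ are admissible. Intensities are measured in units of the bandwidth, and $K$ is always admissible below.

**Definition 3 (Noise with a Dominant Mode)** *The noise has margin $\mu>0$ if the $\epsilon_i$ are independent and*
$$\mathbb EK(\epsilon_i)-\mathbb EK(\epsilon_i-u)\ge\mu\min(u^2,1)\quad\text{for all } i \text{ and } u. \tag{2}$$
*It is symmetric if each $\epsilon_i$ has the law of $-\epsilon_i$. It is locally symmetric if it is symmetric, or if $K$ vanishes outside some $[-R,R]$ and each noise law is symmetric when restricted to $[-R-1,R+1]$.*

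The laws may differ between pixels, and no moments are required. Condition (2) implies $\gamma_i:=\mathbb E\psi'(\epsilon_i)\ge2\mu$.

**Definition 4 (KML Estimate and Mean Shift)** *A KML estimate is a global maximizer of $L(\Theta)=\sum_iK(Y_i-\mathbf g_i^T\Theta)$. Parametric mean shift is the iteration*
$$\Theta_{j+1}=\arg\min_\Theta\sum_iw(Y_i-\mathbf g_i^T\Theta_j)\,(Y_i-\mathbf g_i^T\Theta)^2 .$$
*The pilot is the minimizer of the strictly convex function $\sum_i\log\cosh(Y_i-\mathbf g_i^T\Theta)$.*

This is the criterion of [1] with a constant spatial kernel and without subtraction of the mean residual. We omit that subtraction because a single outlier can move the mean arbitrarily far. Section 5 gives a robust substitute.

Constants $c,C>0$ depend only on $K$ and $\mu$ and may change between lines. An event is *likely* if its probability is at least $1-Cpe^{-c/h}$. In proving that an event is likely we may assume
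$$h\log(2p/h)\le c_1 \tag{3}$$
for any chosen constant $c_1>0$. Otherwise $(4/c_1)pe^{-c_1/(2h)}>1$ and there is nothing to prove.

We use the following standard facts, together with symmetrization and the bounded differences inequality [18].

**(F1)** [17] Let $y_i\in\mathbb R^p$ satisfy $\sum y_iy_i^T\preceq I$ and $|y_i|^2\le\lambda$. Let $\xi_i$ be independent and centered, with $|\xi_i|\le1$. Then
$$\Pr\big(\|\textstyle\sum\xi_iy_iy_i^T\|>s\big)\le2p\,e^{-\min(s,s^2)/(4\lambda)}.$$
Also, if independent positive semidefinite $p\times p$ matrices of norm at most $\lambda$ have expected sum $I$, their sum is $\succeq I/2$ with probability at least $1-pe^{-1/(8\lambda)}$.

**(F2)** [18] Let $\sigma$ be uniform on $\{\pm1\}^n$, and let $\sigma^i$ be $\sigma$ with sign $i$ flipped. If $f$ is odd and $s(\sigma)=\sum_i(f(\sigma^i)-f(\sigma))^2$, then $\mathbb Ef^2\le\mathbb Es/4$ and $\mathbb Ee^f\le e^{\max s/4}$.

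**(F3)** [18] A convex $\Lambda$-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $s$ with probability at most $e^{-s^2/(2\Lambda^2)}$.

**(F4)** (Sauer's lemma) On a space of dimension at most $k$, where $k>0$ is real, $m$ affine inequalities have at most $(e(1+m/k))^k$ patterns of truth values.

## 3 Global Analysis of the Kernel Estimator

We construct a peak near the true image and compare it with every rival. A rival that differs from it by $v$ should lose about $\mu Q(v)$ in likelihood, except with probability $e^{-cQ(v)}$. The difficulty is that $Q(v)$ can be far smaller than $p$, so a union bound over $p$ dimensions fails. We therefore begin by counting rivals.

### 3.1 Counting Rival Models

**Theorem 5 (Counting Bound)** *For every design, every $D\ge1$ and every $\beta\in(0,1/4]$, there is a family $\mathcal S_D$ of pixel sets such that*

1. *each $S\in\mathcal S_D$ has $|S|\le D/\beta^2$;*
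2. *for each $v\in V_D$ there is $S\in\mathcal S_D$ with $|v_i|\le2\beta$ for all $i\notin S$;*
3. *$|\mathcal S_D|\le8\,(2p/h)^{ChD/\beta^2}$, with $C$ absolute.*

*Proof.* All constants in this proof are absolute. Clip vectors coordinatewise to $[-1,1]$. Let $\mathcal F\subset V_D$ be a maximal family whose clipped versions are more than $\beta$ apart in $\ell_\infty$. The sets $\{i:|v_i|>\beta\}$, $v\in\mathcal F$, satisfy 1 and 2. To bound $|\mathcal F|$, we construct a random affine space that passes close to each member with fair probability, but is never close to many.

*Step 1: a random subspace.* Put $q=8h\log(4p)$ and $r=\lceil2q\rceil$. Let $\xi_i$ be independent Binomial$(r,q/r)$ variables, and put $M=q^{-1}\sum_i\xi_ix_ix_i^T$. Let $W\subset V$ be the image under $X$ of the span of the eigenvectors of $M$ with eigenvalue below $1/4$.

Fix $v=X\theta\in V_D$. Let $S=\{i:|v_i|>1\}$, so that $|S|\le D$, and split $M=M_S+M_{S^c}$. By (F1), applied to the individual Bernoulli trials, and by Markov's inequality, each of
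$$M\succeq I/2,\qquad \operatorname{tr}M_S\le4hD,\qquad\theta^TM_{S^c}\theta\le4D$$
has probability at least $3/4$. The first two imply that $M_{S^c}$ has at most $16hD$ eigenvalues below $1/4$, because the quadratic form of $M_S$ is at least $1/4$ on unit vectors in the corresponding eigenspace.

This eigenvalue count and the third inequality thus hold together with probability at least $1/4$. They involve only the $\xi_i$ with $i\notin S$. Independently, all $\xi_i$ with $i\in S$ vanish with probability at least $e^{-2qD}$, and then $M=M_{S^c}$. Hence, with probability at least $e^{-2qD}/4$,
$$\dim W\le16hD,\qquad v=v'+v'',\quad v'\in W,\quad|v''|^2\le16D. \tag{4}$$
In that case $Q(v')\le2Q(v)+2|v''|^2\le34D$.

*Step 2: a random shift.* This is the argument behind the dual Sudakov inequality [19]. Put $\ell=\log(4p/h)$ and $s^2=\beta^2/(32h\ell)$. Let $Z=sX\zeta$, where $\zeta$ is an independent standard Gaussian vector. Then
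$$\Pr(\|Z\|_\infty>\beta/4)\le\sum_i2e^{-\ell h/h_i}\le\sum_i2(h_i/h)e^{-\ell}=\tfrac12 .$$
Translating a symmetric set by $a$ multiplies its Gaussian measure by at least $e^{-|a|^2/2}$. So, given (4), we have $\|Z-v''\|_\infty\le\beta/4$ with probability at least $\frac12e^{-8D/s^2}$.

Say that $v$ is *caught* if $\dim W\le16hD$ and $\|v-v'-Z\|_\infty\le\beta/4$ for some $v'\in W\cap V_{34D}$. We have shown that
$$\Pr(v\text{ is caught})\ge\tfrac18\exp(-2qD-256hD\ell/\beta^2). \tag{5}$$

*Step 3: few pixels matter.* Let $U$ be the set of $i$ for which some $u\in V_{34D}$ has $|u_i|>\beta/8$. We claim that $|U|\le CpD/\beta^2$; compare the heavy rows of [13].

Keep each pixel independently with probability $1/(68D)$. Fix $i\in U$ and its witness $u$. Given that $i$ is kept, with probability at least $1/2$ the other kept pixels have $\sum_j\min(u_j^2,1)<1$, and hence $\sum_ju_j^2<1$. The leverage of $i$ among the kept pixels is then at least $u_i^2/(u_i^2+1)\ge\beta^2/65$. These leverages sum to at most $p$. Taking expectations proves the claim.

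*Step 4: few members are caught.* Fix $W$ and $Z$. Choose a grid in $[-1,1]$ containing $\pm1$, with mesh at most $\beta/4$ and at most $10/\beta$ points. For each caught $v$, choose a corresponding $v'$ and record whether $v_i'+Z_i\ge a$, for all $i\in U$ and all grid points $a$. By (F4) there are at most $(Cp/(h\beta^3))^{16hD}$ records.

Two caught vectors with the same record have clipped versions within $3\beta/4$ of each other. On $U$ this follows from the record, and off $U$ it follows from $|v'_i|\le\beta/8$. Thus distinct caught members of $\mathcal F$ have distinct records. Taking expectations and using (5) gives 3. □

The term $hD\log p$ in the logarithm of this count is needed. For images that are constant on each of $p$ blocks of $1/h$ pixels, $V_D$ contains $\binom p{hD}$ indicators of unions of $hD$ blocks, and one set $S$ serves at most $2^{hD/\beta^2}$ of them.

### 3.2 A Local Solution

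In this subsection the noise is symmetric with margin $\mu$. We condition on $|\epsilon|=(|\epsilon_i|)_i$, which leaves independent uniform signs $\sigma_i$. As in [7], we control the estimate through its sensitivity to individual errors.

In the coordinates $\theta$, a mean shift step $\theta\mapsto\theta'$ solves
$$\sum_ix_iF(\epsilon_i;x_i^T\theta',x_i^T\theta)=0,\qquad F(y;v,u)=\psi(y-u)-w(y-u)(v-u). \tag{6}$$
Write
$$F(y;v,u)=\psi(y)-w(y)v+(w(y)-\psi'(y))u+\rho(y;v,u).$$
The remainder $\rho$ and its gradient in $(v,u)$ vanish at the origin. The gradient is $C$-Lipschitz on $[-1,1]^2$, uniformly in $y$.

Fix an odd smooth function $\tau$, equal to the identity on $[-1,1]$, with $|\tau|\le2$ and bounded first and second derivatives. For $\delta\le1/2$ put
$$N_i(v,u)=\rho\big(\epsilon_i;\delta\tau(v/\delta),\delta\tau(u/\delta)\big).$$
On all of $\mathbb R^2$, with $C$ independent of $\delta$,
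$$|N_i|\le C,\qquad|\nabla N_i|\le C\delta,\qquad\nabla N_i\text{ is $C$-Lipschitz}. \tag{7}$$

Let $H=\sum\psi'(\epsilon_i)x_ix_i^T$ and $B=\sum w(\epsilon_i)x_ix_i^T$. Both depend only on $|\epsilon|$. By (F1) it is likely that $H\succeq\mu I$, and we work on this event. Then $\mu I\preceq H\preceq B\preceq CI$. So $I-B^{-1}H$ has norm at most $1-3\kappa$ with respect to $|\theta|_B=|B^{1/2}\theta|$, for a constant $\kappa\in(0,1/3]$.

Define the *truncated step* $\theta'=T(\theta)$ by
$$\theta'=(I-B^{-1}H)\theta+B^{-1}X^T\big[\psi(\epsilon)+N(X\theta',X\theta)\big]. \tag{8}$$
Fix $\delta$ so small that the last term is $(\kappa/2)$-Lipschitz in each of $\theta$ and $\theta'$ for $|\cdot|_B$. Then (8) has a unique solution, and $T$ contracts by the factor $(1-2\kappa)/(1-\kappa)\le1-\kappa$. Equations (6) and (8) agree when $\|X\theta\|_\infty$ and $\|X\theta'\|_\infty$ are at most $\delta$.

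For a vector function $\phi$ of the signs, let $\Delta\phi$ be the matrix with columns $\phi(\sigma^i)-\phi(\sigma)$. Call $\theta(\sigma)$ *$A$-stable* if it is odd and, for every $\sigma$, the matrix $B^{1/2}\Delta\theta$ has operator norm at most $A$ and columns of length at most $A\sqrt h$.

**Lemma 6 (Stability of a Step)** *There are constants $A_0$ and $c$ such that, if $A\ge A_0$, $Ah\le c$ and $\theta$ is $A$-stable, then $T(\theta)$ is $A$-stable.*

*Proof.* Equation (8) is unchanged when $\epsilon,\theta,\theta'$ are all negated, so $\theta'=T(\theta)$ is odd. Let $d_i,d_i'$ be the columns of $\Delta\theta,\Delta\theta'$. At fixed arguments, flipping sign $i$ changes only coordinate $i$ of the bracket in (8), by an amount $b_i$ with $|b_i|\le C$. Therefore
$$|d_i'|_B\le(1-3\kappa)|d_i|_B+\kappa(|d_i|_B+|d_i'|_B)+C\sqrt h. \tag{9}$$
This gives $|d_i'|_B\le(1-\kappa)A\sqrt h+2C\sqrt h\le A\sqrt h$ when $A\ge2C/\kappa$.

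For the operator norm, Taylor expansion of $N$ gives
$$d_i'=(I-B^{-1}H)d_i+B^{-1}X^T\big[b_i\mathbf e_i+\Lambda'Xd_i'+\Lambda Xd_i+r_i\big]. \tag{10}$$
Here $\mathbf e_i$ is the $i$th unit vector, and $\Lambda',\Lambda$ are the diagonal matrices of partial derivatives of $N$ at $(X\theta',X\theta)$. They do not depend on $i$. By (7),
$$|(r_i)_j|\le C\big((x_j^Td_i)^2+(x_j^Td_i')^2\big).$$
The nonnegative matrix with entries $(x_j^Td_i)^2$ has sums over $j$ at most $CA^2h$, and sums over $i$ at most $h\|\Delta\theta\|^2$. By Schur's test its norm is at most $CAh\|\Delta\theta\|$. The same argument applies to $d_i'$. Hence
$$\|(r_1,\dots,r_n)\|\le CAh(\|\Delta\theta\|+\|\Delta\theta'\|). \tag{11}$$
For small $Ah$, (10) and (11) give (9) again, with operator norms in place of column lengths and $C$ in place of $C\sqrt h$. Thus $\|B^{1/2}\Delta\theta'\|\le A$. □

We call $\phi$ *sub-Gaussian* if $\mathbb E_\sigma\exp(a^T\phi)\le\exp(C|a|^2)$ for all $a$. By (F2), stable vectors with constant $A$ are sub-Gaussian. For a sub-Gaussian $\theta$ and any constant $\delta'>0$,
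$$\Pr_\sigma(\|X\theta\|_\infty>\delta')\le\sum_i2e^{-2c/h_i}\le\sum_i\frac{2h_i}{c}e^{-c/h}\le Cpe^{-c/h}. \tag{12}$$

**Lemma 7 (Local Solution)** *For symmetric noise with margin $\mu$ there is a likely event $\mathcal E$, determined by $|\epsilon|$, on which $H\succeq\mu I$ and there are vectors $\tilde\theta$ and $z$ with the following properties.*

1. *Both are sub-Gaussian, and $X^Tz=0$.*
2. *If $\|X\tilde\theta\|_\infty\le\delta$, then $z=\psi(\epsilon-X\tilde\theta)$.*
3. *With $\bar H=\mathbb EH$, every unit vector $a$ satisfies*
$$\mathbb E\big[1_{\mathcal E}\,(a^T\tilde\theta-a^T\bar H^{-1}X^T\psi(\epsilon))^2\big]\le Ch.$$
4. *It is likely that mean shift, from any start within distance 1 of the pilot, satisfies $|\theta_j-\tilde\theta|\le C\sqrt n(1-\kappa)^j$ for all $j$.*

*Proof.* Let $\tilde\theta=\lim_jT^j(0)$ be the fixed point of $T$. It is stable by Lemma 6. Put $\tilde v=X\tilde\theta$ and
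$$z_i=\psi(\epsilon_i)-\psi'(\epsilon_i)\tilde v_i+N_i(\tilde v_i,\tilde v_i).$$
The fixed point equation reads $X^Tz=0$, and 2 holds by the definition of $N$. The vector $z$ is odd. As in (10), $\Delta z$ has columns
$$b_i\mathbf e_i+(\Lambda+\Lambda'-\operatorname{diag}\psi'(\epsilon))Xd_i+r_i,$$
so $\|\Delta z\|\le C$. Now (F2) gives 1.

For 3, let $a'=\bar H^{-1}a$ and $u=Xa'$, so that $|u|\le C$. The quantity to be bounded equals
$$((\bar H-H)a')^T\tilde\theta+f,\qquad f=\sum_ju_jN_j(\tilde v_j,\tilde v_j).$$
By 1, the first term has second moment on $\mathcal E$ at most $C\,\mathbb E|(H-\bar H)a'|^2\le C\sum_iu_i^2h_i\le Ch$. The function $N_j(v,v)$ and its derivative are both $O(|v|)$, and $|x_i^Td_i|\le Ch$. Hence
$$f(\sigma^i)-f(\sigma)=u_i\,O(|\tilde v_i|+h)+u^T(\Lambda+\Lambda')Xd_i+u^Tr_i .$$
By stability and (11), the squares of these differences sum to at most $C(\sum_ju_j^2\tilde v_j^2+h^2)$. This has mean at most $Ch$. Since $f$ is odd, (F2) gives 3.

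For 4, note that the construction used only that $\psi$ is odd, $w$ is even, both are regular, $\psi'\le w$, and $\mathbb E\psi'(\epsilon_i)$ is bounded below by a positive constant. The pair $(\tanh,1)$ has these properties. Indeed (2) gives $\mathbb EK(\epsilon_i)\ge\mu$, so $\Pr(|\epsilon_i|\le C)\ge\mu/2$. Include in $\mathcal E$ the lower bound on the matrix $H$ of this pair, and let $\vartheta_0$ be its fixed point. By 2 and (12), it is likely that $\vartheta_0$ solves the pilot's estimating equation, and so equals the pilot.

Since $B\preceq CI$, the vector $\vartheta_0$ is also stable for the kernel iteration, with a larger constant $A$. By Lemma 6 every $\vartheta_j=T^j(\vartheta_0)$ is $A$-stable. Let $J=\lceil C\log(2p/h)\rceil$, which is at most $C/h$ by (3). Sub-Gaussian tails, (12) and a union bound make it likely that
$$|\vartheta_0-\tilde\theta|\le\sqrt{p/h},\qquad\|X\tilde\theta\|_\infty\le\delta/4,\qquad\max_{j\le J}\|X\vartheta_j\|_\infty\le\delta/2 .$$
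For $j>J$, contraction gives $|\vartheta_j-\tilde\theta|\le1$, and so $\|X\vartheta_j\|_\infty\le\delta/4+\sqrt h\le\delta/2$.

A truncated orbit $\theta_j$ that starts within distance 1 of $\vartheta_0$ stays within distance $C$ of $\vartheta_j$. Thus $\|X\theta_j\|_\infty\le\delta$ for all $j$, and the orbit satisfies (6). The matrix of this linear system is within $C\delta$ of $B$, so it is invertible if $\delta$ was chosen small. The truncated orbit is therefore the mean shift orbit. Contraction and $p/h\le n$ give 4. □

### 3.3 Estimation of $\hat\Theta$

It remains to show that $\tilde\theta$ beats every rival. For a pixel set $S$, let $V^S=\{1_{S^c}v:v\in V\}$ be the space of model images with their entries on $S$ set to zero. For given $D$ and $S$, define
$$Z_1=\sup\{z^Tu:\ u\in V^S,\ |u|^2\le D\},$$
$$Z_2=\sup\Big\{\sum_i(\gamma_i-\psi'(\epsilon_i))u_i^2:\ u\in V^S,\ |u|^2\le D,\ \|u\|_\infty\le1\Big\},$$
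$$Z_3=\sup\Big\{\Big|\sum_{i\in S}\big(K(\epsilon_i-v_i)-\mathbb EK(\epsilon_i-v_i)\big)\Big|:\ v\in V,\ |1_{S^c}v|^2\le D\Big\}.$$

**Lemma 8 (Fluctuations for One Region)** *In the setting of Lemma 7, fix $\beta\in(0,1/4]$. Let $D\ge4\beta^2/h$ and $|S|\le D/\beta^2$. If (3) holds with $c_1$ small enough, then*
$$\Pr(\mathcal E\cap\{Z_k>\beta D\})\le e^{-cD},\qquad k=1,2,3.$$
*Here $c$ and $c_1$ may also depend on $\beta$.*

*Proof.* Let $P^S$ be the projection onto $V^S$, with diagonal entries $\ell_j$. Since $P^SX=1_{S^c}X$, the matrix $\Pi=P^S(I-P)$ satisfies
$$\|\Pi\|_F^2=\operatorname{tr}P^S-\|P^SX\|_F^2=\sum_{j\notin S}(\ell_j-h_j)\le p-\sum_{j\notin S}h_j\le h|S|. \tag{13}$$
Also $\ell_j\ge h_j$ for $j\notin S$, by the variational formula for leverage.

*The linear term.* Since $Pz=0$, we have $Z_1=\sqrt D\,|\Pi z|$. Write the sub-Gaussian bound for $z$ as $\exp(A^2|a|^2/4)$. With $\zeta$ standard Gaussian, and because $\|\Pi\|\le1$,
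$$\mathbb E_\sigma e^{|\Pi z|^2/(2A^2)}=\mathbb E_\zeta\mathbb E_\sigma e^{\zeta^T\Pi z/A}\le\mathbb E_\zeta e^{|\Pi^T\zeta|^2/4}\le e^{\|\Pi\|_F^2/2}.$$
By (13) and Markov's inequality, the probability for $Z_1$ is at most $\exp(h|S|/2-\beta^2D/(2A^2))\le e^{-cD}$.

*The quadratic term.* Let $\lambda=\sqrt{h/\log(2p)}$, which is at least $2h$. By (13), at most $2h|S|/\lambda$ pixels have $\ell_j>\lambda$. Each contributes at most $C$ to $Z_2$.

The remaining pixels contribute at most $D\,\|\sum_j(\gamma_j-\psi'(\epsilon_j))y_jy_j^T\|$, where the $y_j$ are their rows in an orthonormal basis of $V^S$ and $|y_j|^2=\ell_j\le\lambda$. Integrating (F1) bounds the expected norm by $C\sqrt{\lambda\log(2p)}$. Therefore
$$\mathbb EZ_2\le C(h\log(2p))^{1/4}D\le\beta D/2 .$$
As a function of the bounded variables $\psi'(\epsilon_i)$, $Z_2$ is convex. It is $\sqrt D$-Lipschitz because $\sum_iu_i^4\le D$. Now apply (F3).

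*The term on $S$.* Assume $S\neq\emptyset$. Let $W$ be the image under $X$ of the span of the eigenvectors of $\sum_{i\in S}x_ix_i^T$ with eigenvalue above $\sqrt h$. The trace bound gives $\dim W\le\sqrt h\,|S|$.

Split $v=v'+v''$ orthogonally, with $v'\in W$. The matrix $\sum_{i\notin S}x_ix_i^T$ has the same eigenvectors, and its eigenvalues on the complementary space are at least $1/2$. Thus $|v''|^2\le2D$ and $|1_Sv''|^2\le2\sqrt h\,D$. Since $K$ is Lipschitz, replacing $v$ by $v'$ changes the sum in $Z_3$ by at most $Ch^{1/4}D$.

Write $K=\int_0^11\{K>s\}\,ds$. Each set $\{K>s\}$ is an interval. For fixed $\epsilon$ and $s$, (F4) shows that $(1\{K(\epsilon_i-v_i')>s\})_{i\in S}$ takes at most $(9/\sqrt h)^{\sqrt h|S|}$ values as $v'$ ranges over $W$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathbb EZ_3\le Ch^{1/4}D+C\sqrt{|S|}+C|S|\big(\sqrt h\log(9/\sqrt h)\big)^{1/2}\le\beta D/2 .$$
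The last step uses $\sqrt{|S|}\le C\sqrt h\,D$. Changing one $\epsilon_i$ changes $Z_3$ by at most 1. The bounded differences inequality gives $\Pr(Z_3>\beta D)\le e^{-\beta^4D/2}$. □

**Theorem 9 (Global Optimality)** *Let $K$ be admissible, and let the noise be locally symmetric with margin $\mu$. For every design there is an event $\Omega$ of probability at least $1-Cpe^{-c/h}$ on which $L$ has a unique global maximizer $\hat\Theta$, and*
$$L(\hat\Theta)-L(\Theta)\ge\frac\mu4\sum_i\min\big\{(\mathbf g_i^T(\Theta-\hat\Theta))^2,1\big\}\quad\text{for all }\Theta\in\mathbb R^p. \tag{14}$$
*Moreover, $\hat\theta=G^{1/2}(\hat\Theta-\Theta^*)$ satisfies, for all unit vectors $a$ and all $s>0$,*
$$\Pr(\Omega\cap\{|a^T\hat\theta|>s\})\le2e^{-cs^2},\qquad \mathbb E\big[1_\Omega(a^T\hat\theta-a^T\bar H^{-1}X^T\psi(\epsilon))^2\big]\le Ch, \tag{15}$$
*where $\bar H=\sum_i\gamma_ix_ix_i^T$. The constants depend only on $K$ and $\mu$.*

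*Proof.* First let the noise be symmetric. Let $\beta\le1/4$ be a constant with $\beta^3\le\delta$, to be fixed below. Consider the levels $D=2^j\cdot4\beta^2/h$, $j\ge0$. By Theorem 5 and (3), $|\mathcal S_D|\le8e^{cD/2}$, where $c$ is the constant of Lemma 8. We sum that lemma over all sets and levels and use (12). It is then likely that $\mathcal E$ holds, that $\|X\tilde\theta\|_\infty\le\beta^3$, and that
$$Z_1,Z_2,Z_3\le\beta D\qquad\text{for every level $D$ and every }S\in\mathcal S_D .$$
Let $\Omega$ be this event. On it, the residuals $r=\epsilon-X\tilde\theta$ satisfy $\psi(r)=z\perp V$.

For $v\in V$, the loss in likelihood from moving the fitted image by $v$ is
$$\Gamma(v)=\sum_i\big(K(r_i)-K(r_i-v_i)\big).$$
There is a constant $C_0$, depending only on $K$, such that
$$K(r_i)-K(r_i-v_i)\ge-z_iv_i+\tfrac12\psi'(\epsilon_i)v_i^2-C_0\beta v_i^2\quad\text{if }|v_i|\le2\beta, \tag{16}$$
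$$K(r_i)-K(r_i-v_i)\ge K(\epsilon_i)-K(\epsilon_i-v_i)-C_0\beta^3\quad\text{for all }v_i. \tag{17}$$
We require $\beta\le\mu/(16+8C_0)$.

If $\|v\|_\infty\le2\beta$, then (16), $z\perp V$ and $H\succeq\mu I$ give $\Gamma(v)\ge\mu|v|^2/4$.

Otherwise let $m=\|v\|_\infty>2\beta$. From $m^2\le h|v|^2\le h\max(1,m^2)Q(v)$ we get $Q(v)\ge4\beta^2/h$. Choose a level with $D/2\le Q(v)\le D$, and a set $S\in\mathcal S_D$ outside which $|v_i|\le2\beta$. Put $u=1_{S^c}v$, so that $|u|^2\le D$.

By (16), the pixels outside $S$ contribute to $\Gamma(v)$ at least
$$\mu|u|^2-Z_1-Z_2/2-C_0\beta D.$$
By (17), (2) and $|S|\le D/\beta^2$, the pixels in $S$ contribute at least
$$\mu\sum_{i\in S}\min(v_i^2,1)-2Z_3-C_0\beta D.$$
Adding these gives $\Gamma(v)\ge\mu Q(v)-(4+2C_0)\beta D\ge\mu Q(v)/2$. This proves (14) with $\hat\theta=\tilde\theta$, and (15) follows from Lemma 7.

For locally symmetric noise, apply Section 3.2 to the symmetric variables obtained by giving a fresh random sign to each $\epsilon_i$ with $|\epsilon_i|>R+1$. These variables still have margin $\mu$. For such an $i$, the quantities $\psi(\epsilon_i)$, $\psi'(\epsilon_i)$, $w(\epsilon_i)$ and $N_i$ all vanish, so $H$, $\tilde\theta$ and $z$ are unaffected. The bounds on $Z_2$ and $Z_3$, and the comparison above, do not use symmetry and apply to the original noise. □

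**Theorem 10 (Global Convergence of Parametric Mean Shift)** *Let $K$ be admissible, and let the noise be symmetric with margin $\mu$. For every design, with probability at least $1-Cpe^{-c/h}$, mean shift started anywhere within distance 1 of the pilot converges to the unique global maximizer of $L$, and*
$$|\theta_j-\hat\theta|\le C\sqrt n\,e^{-cj}\qquad\text{for all }j.$$

*Proof.* Combine part 4 of Lemma 7 with the identity $\hat\theta=\tilde\theta$ just proved. □

So one convex fit and $O(\log(n/\eta))$ weighted least squares steps locate the global maximum to accuracy $\eta$. For the Gaussian and biweight kernels this takes polynomial time. By (12), the pilot's objective is likely to have Hessian $\succeq cI$ within distance 1 of its minimizer, so the ellipsoid method supplies a valid start. Contraction damps the rounding errors of later steps.

For a fixed i.i.d. noise law as in Theorem 9 with $\mathbb E\psi^2>0$, (15) and Lindeberg's theorem also show that $a^T\hat\theta$ tends in law to $N(0,\mathbb E\psi^2/(\mathbb E\psi')^2)$ whenever $pe^{-c/h}\to0$.

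## 4 Sharpness of the Leverage Condition

In this section $K$ is the biweight kernel, and the noise is i.i.d. with
$$\Pr(\epsilon_i=0)=\tfrac12,\qquad\Pr(\epsilon_i=M)=\Pr(\epsilon_i=-M)=\tfrac14,\qquad M\ge2. \tag{18}$$
This law is symmetric with margin $1/4$. For $p\ge2$ and a small absolute constant $c'$, Theorem 10 locates the global maximizer with probability at least $2/3$ whenever $h\le c'/\log p$. A larger constant makes the problem hard.

**Theorem 11 (Hardness above the Threshold)** *Let $M=2$ and $\Theta^*=0$. Suppose that a randomized polynomial-time algorithm, on every rational design with $h\le7/\log p$, returns a point within distance 1 of a global maximizer of $L$ with probability at least $2/3$ over the noise and its own coins. Then NP = RP.*

*Proof.* We reduce from Partition: given positive integers $a_1,\dots,a_k$, decide whether $\sum_j\pm a_j=0$ for some choice of signs. The noise will create tied modes, and one further pixel will encode the instance in the choice among them.

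*The blocks.* Let $m$ be the least even integer with $4^m\ge1000k$, and put $N=4^{4m}$. Take $2k+1$ groups of $N$ blocks. Block $b$ has $m$ pixels and its own constant intensity $\Theta_b$. Thus $p=(2k+1)N\le4^{5m}$, which is polynomial in $k$.

Let $E_b\subset\{-1,0,1\}$ be the set of most frequent values of $\epsilon_i/2$ in block $b$. The three kernel bumps do not overlap. So the likelihood of block $b$ is maximal exactly when $\Theta_b/2\in E_b$.

The event $E_b=\{0,1\}$ has probability at least $4^{-m}$. By symmetry,
$$\Lambda:=N\,\mathbb E\max E_b=\tfrac N2\,\mathbb E(\max E_b-\min E_b)\ge4^{3m}/2 .$$
The number $\Lambda$ can be computed in polynomial time. Put $t=\lfloor\Lambda/2\rfloor$.

In one group, $\sum_b\max E_b$ differs from $\Lambda$ by more than $\Lambda/10$ with probability at most $400\cdot4^{-2m}$, by Chebyshev's inequality. The same holds for $-\sum_b\min E_b$. The group has no block with $E_b=\{0,1\}$ with probability at most $\exp(-4^{3m})$. If it has such a block, the sumset $\sum_bE_b$ is an interval of integers. So, with probability at least $0.99$, every group satisfies
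$$[-t,t]\cap\mathbb Z\ \subset\ \sum_bE_b\ \subset\ (-3t,3t). \tag{19}$$

*The coupling pixel.* Denote the group sums of $\Theta_b/2$ by $c_1,\dots,c_k,d_1,\dots,d_k,f$. Put
$$R=N\Big(\sum_ja_j+2N\Big)+1,\qquad T=t\sum_{j=1}^{k+1}R^j.$$
Add one pixel whose row $\mathbf g_0$ is defined by
$$\mathbf g_0^T\Theta=\frac2T\Big(\sum_ja_jc_j+\sum_jR^j(c_j+2td_j)+R^{k+1}f\Big).$$
The design does not depend on the noise. Every entry of $\mathbf g_0$ is at most $1/t$, and $t\ge4^{3m}/5$, so $|\mathbf g_0|\le1$. As $G\succeq mI$, we obtain $h\le1/m\le7/\log p$.

With probability at least $0.49$, (19) holds and $\epsilon_0=2s$ for some $s=\pm1$. Suppose this happens, and consider $\Theta$ with $\Theta_b/2\in E_b$ for all $b$. The new pixel has zero residual exactly when
$$\sum_ja_jc_j=0,\qquad c_j+2td_j=st\ \ (j\le k),\qquad f=st. \tag{20}$$
Indeed, the defects of these equations are integers smaller than $R$ in absolute value, and they appear as the coefficients of distinct powers of $R$.

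If a partition exists, then (20) has a solution with $c_j=\pm t$ and $d_j\in\{-1,0,1\}$. By (19), this solution is realized by modes of the blocks. Every block and the new pixel then attain their separate maxima at once, so every global maximizer must do the same. For any such maximizer, (20) makes each $c_j$ an odd multiple of $t$, and (19) forces $c_j=\pm t$. The signs $c_j/t$ therefore form a partition.

The algorithm's output is within $1/\sqrt m<1$ of a maximizer in each coordinate, so rounding to even integers recovers that maximizer. Thus a partition, if one exists, is found and verified with probability at least $0.49-1/3$. Repetition puts Partition in RP. □

This theorem concerns the location of the maximizer and uses coefficients with polynomially many bits. It makes no claim about approximating the maximal value.

The next result shows that the form of our failure probability is unavoidable for any estimator.

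**Theorem 12 (Statistical Lower Bound)** *Let the model be constant on each of $p$ blocks of $m=1/h$ pixels, with $m$ even, and let the noise be (18). For every estimator there is a $\Theta^*$ for which some fitted intensity is wrong by at least $M/2$ with probability at least $1-\exp(-p\,4^{-1/h}/2)$.*

*Proof.* Draw $\Theta^*$ uniformly from $\{0,M\}^p$. Call a block ambiguous if its first $m/2$ observations equal $0$ and the others equal $M$. This has the same probability $8^{-m/2}\ge4^{-m}$ under both values of $\Theta_b^*$. The posterior is a product over blocks and is uniform on each ambiguous block. So all errors are below $M/2$ with probability at most $(1-4^{-m}/2)^p$. □

## 5 Applications

**(A1) Surface models.** A bilinear function on an $a\times b$ rectangle of pixels has leverage at most $16/(ab)$, and passing to a subspace cannot increase leverage. Under their noise assumptions, Theorems 9 and 10 therefore cover piecewise planar or bilinear range models on known rectangular cells of at least $C\log p$ pixels. Arbitrary homogeneous linear constraints, such as continuity or parallelism, may couple the cells. A real model spanned by any set of discrete Fourier modes has $h=p/n$, so $n\ge Cp\log p$ pixels suffice.

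**(A2) Multiple structures.** Take the biweight kernel and fix $\alpha>0$. Suppose that each pixel independently shows the target surface with probability $\alpha$, with error uniform on $[-1/4,1/4]$. Otherwise it shows an outlier at distance more than 2 from the target. Suppose that, at each pixel, an outlier falls in any given interval of length 2 with probability at most $\alpha/2$.

This noise is locally symmetric. For $|u|\le1$ only inliers contribute to (2). For $|u|\ge1$ we have $\mathbb EK(\epsilon_i-u)\le0.59\alpha$, while $\mathbb EK(\epsilon_i)\ge0.82\alpha$. The margin is thus at least a constant multiple of $\alpha$.

By Theorem 9, the KML estimate selects the target once $h\log(2p)$ is small in terms of $\alpha$. The outliers may be a large majority, may all lie on one side, and may form other surfaces of the model. The pilot guarantee of Theorem 10 does not extend to one-sided outliers.

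**(A3) Arbitrary noise laws.** Subtracting the mean residual, as in [1], removes the intercept. We can remove it robustly by subtracting the residual of a partner pixel instead. This also makes i.i.d. noise symmetric, a classical device [20].

Draw a uniform permutation $\pi$ of the pixels, and color each pixel red or blue by an independent fair coin. Keep the pair $(j,\pi(j))$ if $j$ is red and $\pi(j)$ is blue. The kept pairs are disjoint.

**Corollary 13 (Paired KML)** *Let $Y_i=\Theta_0^*+\mathbf g_i^T\Theta^*+\epsilon_i$, where $\sum_i\mathbf g_i=0$ and the $\mathbf g_i$ have maximal leverage $h$. Let the $\epsilon_i$ be i.i.d. with any law, and let $K$ be Gaussian. With probability at least $1-Cpe^{-c/h}$, the design $\mathbf g_j-\mathbf g_{\pi(j)}$ formed by the kept pairs has Gram matrix $\succeq G/8$ and leverage at most $32h$. Given such a pairing, Theorems 9 and 10 apply to the observations $Y_j-Y_{\pi(j)}$, with constants that depend only on the noise law.*

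*Proof.* Given the pairing, the differenced errors are independent and symmetric. Let $\varphi$ be the characteristic function of $\epsilon_i$, and choose $a\in(0,1]$ with $|\varphi|^2\ge1/2$ on $[-a,a]$. For $\omega$ standard normal, the left side of (2) equals
$$\mathbb E\big[|\varphi(\omega)|^2(1-\cos\omega u)\big]\ge ca^3\min(u^2,1).$$
So the margin is positive.

For the design we use the following inequality [21, Corollary 10.3]. If symmetric $p\times p$ matrices $A_{jk}$ sum to zero, $\|A_{jk}\|\le R$ and $v=n^{-1}\|\sum_{j,k}A_{jk}^2\|$, then
$$\Pr\Big(\lambda_{\max}\Big(\sum_jA_{j\pi(j)}\Big)\ge1\Big)\le p\exp\Big(-\frac1{12v+4\sqrt2R}\Big).$$
Take $A_{jk}=x_jx_k^T+x_kx_j^T$, for which $R\le2h$ and $v\le4p/n\le4h$. With $y_j=x_j-x_{\pi(j)}$, it is then likely that
$$I\preceq\sum_jy_jy_j^T=2I-\sum_jA_{j\pi(j)}\preceq4I.$$
Each pair with $j\ne\pi(j)$ is kept with probability $1/4$. These pairs split into three matchings, and within each matching the decisions are independent. By (F1), it is likely that the kept sum in each matching is within $1/24$ of its mean. The kept Gram matrix is then $\succeq I/8$. Since $|y_j|^2\le4h$, the leverage is at most $32h$. □

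## 6 Conclusions

For admissible kernels and independent symmetric noise with a dominant mode, a checkable condition on the basis functions guarantees that KML can be solved globally. When the leverage is below $c/\log p$, the global maximum is with high probability unique and accurate, and one run of parametric mean shift from a convex fit finds it. For the biweight kernel and a three-point noise law, the problem becomes NP-hard within a constant factor of that leverage.

We have taken the bandwidth and the basis functions as given, and we have not optimized the dependence on the margin. For one-sided outliers whose law varies between pixels, Theorem 9 identifies the global maximum, but we do not give an efficient algorithm that reaches it.
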